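# Sharp approximation errors of online sparsification criteria on randomly ordered samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—An online sparsification criterion keeps a few samples from a stream, and any feature of the data must then be represented with them. The known guarantees transfer the error made on one discarded sample to the feature, as if all the residuals were aligned. In this paper, we determine how far these guarantees can be improved. If the order of arrival is arbitrary, they are tight, once some published constants are corrected. If the order is random, the residuals of the coherence and distance criteria cancel. We prove that the atoms, weighted by simple counts, estimate every sum over the samples without bias, and we give an exact identity for the variance. Let $\rho$ be the largest fraction of the data that is coherent with one sample. The quadratic error on the empirical mean gains a factor $\rho$, and the error on a principal axis obeys a rate that we determine up to an absolute constant. We also construct data on which the approximation and Babel criteria gain nothing from a random order.

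**Index Terms**—Sparse approximation, online learning, coherence criterion, random order, kernel mean, kernel principal component analysis, lower bounds.

## I. Introduction

A kernel machine that learns from a stream cannot store every sample. It keeps a subset, the dictionary, and a sparsification criterion decides whether each new sample joins it. The approximation criterion compares the sample with the span of the dictionary [4]. The distance [2] and coherence [3] criteria are cheaper, since they compare it with one atom at a time. The Babel criterion sums its correlations with all the atoms [5].

Honeine [1] studied the four criteria together. He bounded the error on a discarded sample, and deduced bounds for any feature, in particular the empirical mean and the principal axes. Bounds of the same nature appear in [4] for the principal axes, in [6] for the mean, and in [7] for both. They hold for every order of arrival, and they do not improve when the data are spread over many atoms. Independent samples were considered in [8], for the size of the dictionary. Errors that decrease with the number of atoms are known for other selection schemes, such as uniform sampling [9], [10] and kernel thinning [11]. Those analyses do not apply here, because a sparsification criterion selects dependent atoms and favors isolated samples.

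This paper shows that, for the coherence and distance criteria, counting removes this selection bias exactly. The covering gain and the sampling gain then multiply. We derive the resulting upper bounds and construct data sets that attain them. Table I summarizes the results.

| Quadratic error on | Arbitrary order | Random order | Theorems |
|---|---|---|---|
| a fixed feature, with $n\lVert\alpha\rVert^2=1$ | $\delta^2$ | $\min(\delta^2,\rho)$ | 1, 3 |
| the worst such feature, at a fixed threshold | $1$ | $\rho\ln(1/\rho)$ | 1, 4 |
| the mean, for a nonnegative kernel | $\delta^2$ | $\rho\,\delta^2$ | 1, 5 |
| a principal axis of eigenvalue $\lambda$ | $a$ | $a\,(\rho+\min(a,b))$ | 1, 6, 7 |

*Table I. Worst-case errors of the coherence and distance criteria, up to constant factors. Here $\delta$ is the distance threshold, $a=\min(1,\delta^2/\lambda)$ and $b=\min(1,\rho/\lambda)$. The upper bounds for an arbitrary order are known. To our knowledge, the results for a random order are new. The theorems give the parameter ranges of the lower bounds.*

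Section II fixes the notation. Section III treats an arbitrary order, and Section IV proves the variance identity. Section V applies it to features. Section VI examines the approximation and Babel criteria, and Section VII concludes.

## II. Kernel dictionaries for online learning

### A. Features and criteria

Let $\kappa$ be a unit-norm positive definite kernel with feature space $\mathbb H$. For samples $x_1,\dots,x_n$, write $\phi_i=\kappa(x_i,\cdot)$ and $\kappa_{ij}=\langle\phi_i,\phi_j\rangle$. A feature is a vector $\psi=\sum_i\alpha_i\phi_i$. If $\mathcal P$ is the projection onto the span of the $m$ atoms, the quadratic error on $\psi$ is
$$\mathcal E(\psi)=\|(I-\mathcal P)\psi\|^2 .$$

The empirical mean is $\mu=\frac1n\sum_i\phi_i$. A principal axis is a unit eigenvector $\psi$ of $C=\frac1n\sum_i\phi_i\otimes\phi_i$ with eigenvalue $\lambda>0$. With $y_i=\langle\psi,\phi_i\rangle$, it satisfies
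$$\alpha_i=\frac{y_i}{n\lambda},\qquad \sum_i y_i^2=n\lambda,\qquad n\|\alpha\|^2=\frac1\lambda. \tag{1}$$

The *coherence criterion*, with threshold $\gamma\in(0,1)$, accepts $\phi_i$ if $|\kappa_{ij}|\le\gamma$ for every current atom $\phi_j$. For unit-norm kernels, it coincides with the *distance criterion* of [1] with threshold
$$\delta=\sqrt{1-\gamma^2}.$$
Sections III to V concern this criterion.

The *approximation criterion* accepts a sample whose distance to the span of the atoms is at least $\delta$. The *Babel criterion* accepts $\phi_i$ if the sum of $|\kappa_{ij}|$ over the atoms does not exceed a threshold.

### B. Order and spread of the samples

We write $i\sim j$, and call $\{i,j\}$ a coherent pair, if $i\ne j$ and $|\kappa_{ij}|>\gamma$. Sums over pairs are over unordered pairs of distinct indices. The spread of the data is measured by
$$\rho=\frac{1+\max_i\#\{j:j\sim i\}}{n},\qquad \bar\rho=\frac{2\,\#\{\text{coherent pairs}\}}{n^2}\le\rho .$$
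Every dictionary built by the criterion has at least $1/\rho$ atoms.

The order is *random* if the data set is fixed and its $n!$ orders are equally likely. This covers i.i.d. streams, by conditioning on the unordered samples. A feature is *fixed* if it does not depend on the order, as is the case for the mean and the principal axes.

### C. Data sets used in the lower bounds

Our examples consist of unit vectors with the linear kernel. A *paired data set* has $g$ groups, and the $i$-th group contains $w$ copies of each of two vectors $\phi_{i,+}$ and $\phi_{i,-}$. Two samples are coherent exactly when they belong to the same group. To check this, we use that two unit vectors at distance at most $\delta$ are coherent, since $1-\delta^2/2>\gamma$.

For such data, $\rho=1/g$ and the atoms are $\phi_{1,\sigma_1},\dots,\phi_{g,\sigma_g}$. In a random order, the signs $\sigma_i$ are independent and uniform. The multiplicity $w$ is arbitrary, so the examples include $m\ll n$.

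Errors are bounded from below with a nonzero vector $\omega$ orthogonal to all the atoms, through
$$\mathcal E(\psi)\ge\langle\omega,\psi\rangle^2/\|\omega\|^2. \tag{2}$$

## III. Approximation error in an arbitrary order

We begin with the baseline. The upper bounds below are those of [1, Section V], with $\delta^2$ as the discarding error.

**Theorem 1 (Errors in an arbitrary order).** *In any order, a discarded sample has error less than $\delta^2$, and*
$$\mathcal E(\psi)\le(n-m)\|\alpha\|^2\delta^2,\qquad \mathcal E(\mu)\le(1-m/n)^2\delta^2 .$$
*The factor $\delta^2$ cannot be decreased in any of these three bounds. If $\gamma\ge2/3$, this remains true under the constraint $\rho=1/g$, for any integer $g\ge1$.*

*Proof.* A discarded sample has correlation greater than $\gamma$, in absolute value, with some atom. Projecting onto that atom leaves an error less than $1-\gamma^2$. The triangle and Cauchy–Schwarz inequalities over the $n-m$ discarded samples give the other two bounds.

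Conversely, let $u_1,\dots,u_g,z$ be orthonormal and let $\cos\theta>\gamma$. Present the $u_i$ first, followed by $w$ copies of each vector
$$\cos\theta\,u_i+\sin\theta\,z. \tag{3}$$
The latter are all discarded, with the same residual $\sin\theta\,z$. Taking for $\alpha$ their indicator vector, the three bounds are attained with $\sin^2\theta$ in place of $\delta^2$. Now let $\cos\theta$ decrease to $\gamma$. If $\gamma\ge2/3$, correlations between different values of $i$ are at most $\delta^2<\gamma$, so $\rho=1/g$. ∎

This example contradicts the smaller discarding errors $1-\sqrt{1-\delta^2}$ and $1-\gamma$ stated in [1, Theorems 1 and 2], and the corresponding entries of [1, Theorem 8]. Their derivation uses, for the squared norm of a projection, the variational formula that gives its norm. The correct bound for the mean also appears in [6].

## IV. The weighted dictionary in a random order

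Assign each discarded sample to the *oldest* atom with which it is coherent, and assign each atom to itself. Let $W_i$ be the number of samples assigned to $i$, so that $W_i=0$ outside the dictionary. These counts are maintained online with no further kernel evaluation.

The assignment can be described in rounds. Start from $R_1=\{1,\dots,n\}$. In round $t$, let $p_t$ be the earliest sample of $R_t$, and set
$$Q_t=\{p_t\}\cup\{i\in R_t:i\sim p_t\},\qquad R_{t+1}=R_t\setminus Q_t .$$
By induction, $p_t$ is the $t$-th atom and $Q_t$ is the set of samples assigned to it. In particular, $|Q_t|\le n\rho$. We run $n$ rounds, and a round with $R_t=\emptyset$ contributes zero to every sum.

Let $\mathbb E_t$ denote the expectation given $p_1,\dots,p_{t-1}$. This conditioning only says that $p_s$ is the earliest sample of $R_s$ for each $s<t$. It is invariant under permuting the arrival times within $R_t$. Hence $p_t$ is conditionally uniform on $R_t$.

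**Theorem 2 (Variance identity).** *Let $f_1,\dots,f_n$ be fixed vectors in a real Hilbert space. In a random order, $\sum_iW_if_i$ has expectation $\sum_if_i$, and*
$$\mathbb E\Big\|\sum_i(W_i-1)f_i\Big\|^2=\sum_{i\sim j}\|f_i-f_j\|^2-\sum_{i\not\sim j}\pi_{ij}\|f_i-f_j\|^2, \tag{4}$$
*where $\pi_{ij}$ is the probability that $i$ and $j$ are assigned to the same atom.*

*Proof.* We have $\sum_i(W_i-1)f_i=\sum_tV_t$, where
$$V_t=\sum_{i\in Q_t}(f_{p_t}-f_i).$$
Fix a round with $R_t\neq\emptyset$, and let $N_p=\{i\in R_t:i\sim p\}$. Since the relation $\sim$ is symmetric,
$$\mathbb E_tV_t=\frac1{|R_t|}\sum_{p\in R_t}\sum_{i\in N_p}(f_p-f_i)=0. \tag{5}$$
Thus the $V_t$ are martingale differences. This proves the first claim, and shows that the left-hand side of (4) equals $\sum_t\mathbb E\|V_t\|^2$.

Put $d_{ij}=\|f_i-f_j\|^2$. The identity $2\langle f_p-f_i,f_p-f_j\rangle=d_{pi}+d_{pj}-d_{ij}$ gives
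$$\Big\|\sum_{i\in N_p}(f_p-f_i)\Big\|^2=|N_p|\sum_{i\in N_p}d_{pi}-\sum_{\{i,j\}\subset N_p}d_{ij}.$$
Sum this over $p\in R_t$, and collect the coefficient of $d_{ij}$ for $\{i,j\}\subset R_t$.

- If $i\sim j$, the coefficient is $|N_i|+|N_j|-|N_i\cap N_j|=|N_i\cup N_j|$. This is the number of choices of $p_t$ for which $Q_t$ meets $\{i,j\}$.
- If $i\not\sim j$, it is $-|N_i\cap N_j|$. This is minus the number of choices for which $Q_t$ contains $\{i,j\}$.

Dividing by $|R_t|$ and taking expectations, we get
$$\mathbb E\|V_t\|^2=\sum_{i\sim j}d_{ij}\Pr\big(\{i,j\}\subset R_t,\ \{i,j\}\not\subset R_{t+1}\big)-\sum_{i\not\sim j}d_{ij}\Pr\big(\{i,j\}\subset Q_t\big).$$
For each pair, the first event occurs in exactly one round. The probabilities of the second add up to $\pi_{ij}$. Summing over $t$ proves (4). ∎

The proof uses only the symmetry of $\sim$, so (4) holds for the random greedy independent set of any graph. The choice of the oldest atom matters. On a path of three samples, assigning the middle one to its nearest atom can raise the expected weight of an endpoint to $7/6$.

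The rounds are those of the leader algorithm [13], and the counts are the weights used in [7], where they are analyzed deterministically. In a random order, the rounds form the pivot algorithm of Ailon, Charikar and Newman [12]. We borrow from them the use of the conditional uniformity of the pivot and the accounting by pairs. The quantity $|N_i\cup N_j|$ also appears in a bound on Laplacian eigenvalues [14], and writing a variance as a sum over pairs is classical in survey sampling [15]. We know of no earlier statement of (4).

## V. Approximation of a feature in a random order

In this section, the order is random unless stated otherwise. We first show that only the coherent pairs contribute to the error on a fixed feature.

**Theorem 3 (Error on a fixed feature).** *Any fixed feature satisfies*
$$\mathbb E\,\mathcal E(\psi)\le\sum_{i\sim j}\|\alpha_i\phi_i-\alpha_j\phi_j\|^2, \tag{6}$$
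*and*
$$\mathbb E\,\mathcal E(\psi)\le\min(\delta^2,2\rho)\,n\|\alpha\|^2. \tag{7}$$
*Conversely, for $\gamma\ge2/3$ and any $g\ge1$, there are a data set with $\rho=1/g$ and a nonzero feature whose error is at least $\frac16\min(\delta^2,\rho)\,n\|\alpha\|^2$ in every order.*

*Proof.* The vector $\sum_iW_i\alpha_i\phi_i$ lies in the span of the atoms. Hence (6) follows from (4) with $f_i=\alpha_i\phi_i$. Each term of (6) is at most $2\alpha_i^2+2\alpha_j^2$, and each index occurs in fewer than $n\rho$ terms. Together with Theorem 1, this gives (7).

For the converse, let $u_1,\dots,u_g,z$ be orthonormal, let $\sin\theta=\delta/2$, and set
$$\phi_{i,\pm}=\cos\theta\,u_i\pm\sin\theta\,z .$$
This is a paired data set. Give the coefficient $\pm1$ to each copy of $\phi_{i,\pm}$, so that $\psi=n\sin\theta\,z$ and $\|\alpha\|^2=n$. Applying (2) with $\omega=z-\tan\theta\sum_i\sigma_iu_i$, and using $\tan^2\theta\le\delta^2/3$, we get
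$$\frac{\mathcal E(\psi)}{n\|\alpha\|^2}\ge\frac{\delta^2/4}{1+g\delta^2/3}\ge\frac3{16}\min(\delta^2,1/g).\qquad∎$$

A feature produced by an online algorithm may depend on the order. To cover this case, let
$$\Lambda=\max_{\|\alpha\|=1}\mathcal E\Big(\sum_i\alpha_i\phi_i\Big).$$
This is the spectral norm of the error made by the Nyström approximation of the Gram matrix.

**Theorem 4 (Error on all features at once).** *We have*
$$\mathbb E\Lambda\le9\,n\rho\ln(2+1/\rho).$$
*For $\gamma\ge2/3$, there are data sets with arbitrarily small $\rho$ such that $\mathbb E\Lambda\ge\frac18\delta^2\,n\rho\ln(1/\rho)$.*

*Proof.* The upper bound is Lemma A.1 of the Appendix.

For the lower bound, form a block of $k$ groups, the $i$-th containing $w$ copies of $u_i$ and $w$ copies of the vector (3), with $\sin^2\theta=0.8\,\delta^2$. Take $2^k$ mutually orthogonal blocks. This is a paired data set with $\rho=1/(k2^k)$ and $w=n\rho/2$.

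With probability $1-(1-2^{-k})^{2^k}\ge1-1/e$, some block has only vectors $u_i$ as atoms. Its $kw$ samples of the form (3) then share the same residual, so $\Lambda\ge kw\sin^2\theta$. Hence $\mathbb E\Lambda\ge kn\rho\,\delta^2/4$, and $\ln(1/\rho)\le2k$. ∎

### A. Approximation of the empirical mean

**Theorem 5 (Error on the mean).** *Assume that all $\kappa_{ij}\ge0$, and let $\hat\mu=\frac1n\sum_iW_i\phi_i$. Then*
$$\mathbb E\,\mathcal E(\mu)\le\mathbb E\|\hat\mu-\mu\|^2\le(1-\gamma)\,\bar\rho .$$
*Conversely, for any $\gamma\in(0,1)$, $g\ge1$ and $w\ge2$, there is such a data set, with $n=gw$ and $\rho=1/g\le2\bar\rho$, on which every $\gamma$-coherent dictionary of samples has*
$$\mathcal E(\mu)\ge\gamma(1-\gamma)\,\bar\rho .$$

*Proof.* Apply (4) with $f_i=\phi_i/n$. There are $n^2\bar\rho/2$ coherent pairs, and each satisfies $\|\phi_i-\phi_j\|^2<2(1-\gamma)$.

For the converse, take $g$ mutually orthogonal groups of $w$ unit vectors, with inner products $c>\gamma$ inside each group. Then $\bar\rho=(w-1)/n$, and a $\gamma$-coherent dictionary has at most one atom per group. Projecting the sum of a group onto one of its members leaves the error
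$$w\big(1+(w-1)c\big)-\big(1+(w-1)c\big)^2=(w-1)(1-c)\big(1+(w-1)c\big).$$
Therefore
$$\mathcal E(\mu)\ge\bar\rho\,(1-c)\Big(c+\frac{1-c}w\Big),$$
which exceeds $\gamma(1-\gamma)\bar\rho$ when $c$ is close to $\gamma$. ∎

The two bounds differ by the factor $\gamma$, so the constant is exact as $\gamma\to1$. In the worst case, even an offline choice of the coherent dictionary and of its coefficients gains at most this factor over online counting.

For i.i.d. samples with population mean $\mu_\infty$, the estimator $\hat\mu$ is unbiased for $\mu$ given the unordered samples. For a nonnegative kernel and two independent samples $x,x'$, we therefore get
$$\mathbb E\|\hat\mu-\mu_\infty\|^2\le\frac1n+(1-\gamma)\Pr\big(\kappa(x,x')>\gamma\big). \tag{8}$$

For instance, take the uniform law on $[0,1]^d$, the kernel $\exp(-\|x-x'\|)$, and $\gamma=e^{-h}$ with $h\le1$. The dictionary has at most $M\asymp h^{-d}$ atoms. Once $n\ge h^{-d-1}$, the bound (8) is $O(M^{-1-1/d})$, whereas Theorem 1 gives $O(M^{-1/d})$. No choice of $M$ atoms has a better order. Indeed, $\mathbb H$ is then the Sobolev space of order $s=(d+1)/2$, in which every $M$-point cubature rule has worst-case error at least a constant times $M^{-s/d}$ [16].

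### B. Approximation of the principal axes

For a principal axis of eigenvalue $\lambda$, set
$$a=\min(1,\delta^2/\lambda),\qquad b=\min(1,\rho/\lambda).$$
Theorem 1 and (1) give $\mathcal E(\psi)\le a$. This is the order of the bounds in [4, Theorem 3.3] and [1, Theorem 9].

**Theorem 6 (Upper bound for a principal axis).** *Every principal axis satisfies*
$$\mathbb E\,\mathcal E(\psi)\le4a\big(\rho+\min(a,b)\big).$$

*Proof.* It suffices to prove the two bounds $2ab$ and $4a(\rho+a)$.

*First bound.* If $b=1$, use $\mathcal E(\psi)\le a$. If $a=1$ and $b<1$, use (7) and (1). Otherwise, note that the operator $\phi_i\otimes\phi_i-\phi_j\otimes\phi_j$ has norm $(1-\kappa_{ij}^2)^{1/2}$. Applying it to $\psi$ shows that $\|y_i\phi_i-y_j\phi_j\|\le\delta$ when $i\sim j$. Then (6) and (1) give
$$\mathbb E\,\mathcal E(\psi)\le\frac{\bar\rho\,\delta^2}{2\lambda^2}\le\frac{ab}2 .$$

*Second bound.* We may assume that $a=\delta^2/\lambda<1$. We use a different estimator, in which each sample passes its own coefficient to its atom.

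For $i\sim j$, let $s_{ij}$ be the sign of $\kappa_{ij}$ and $h_{ij}=\phi_i-s_{ij}\phi_j$. Then $\|h_{ij}\|^2\le2(1-\gamma)\le2\delta^2$. Set
$$U_t=\sum_{i\in Q_t\setminus\{p_t\}}y_i\,h_{ip_t}.$$
By (1), the vector $n\lambda\psi-\sum_tU_t$ lies in the span of the atoms. Hence
$$n^2\lambda^2\,\mathbb E\,\mathcal E(\psi)\le2\,\mathbb E\Big\|\sum_t(U_t-\mathbb E_tU_t)\Big\|^2+2\,\mathbb E\Big\|\sum_t\mathbb E_tU_t\Big\|^2. \tag{9}$$

On the one hand, martingale differences are orthogonal, so the first expectation is at most $\mathbb E\sum_t\|U_t\|^2$. By the Cauchy–Schwarz inequality,
$$\sum_t\|U_t\|^2\le2\delta^2n\rho\sum_t\sum_{i\in Q_t}y_i^2=2\delta^2\rho\,n^2\lambda .$$

On the other hand, we have $y_ih_{ij}+y_jh_{ji}=\langle\psi,h_{ij}\rangle h_{ij}$, and therefore
$$\mathbb E_tU_t=\frac1{|R_t|}\sum_{\{i,j\}\subset R_t,\ i\sim j}\langle\psi,h_{ij}\rangle\,h_{ij}.$$
Let $q_t$ be the number of samples discarded in round $t$, and $\bar q_t=\mathbb E_tq_t$. The last sum has $|R_t|\bar q_t/2$ terms, each of norm at most $2\delta^2$. Thus $\|\mathbb E_tU_t\|\le\delta^2\bar q_t$. Since $\sum_tq_t\le n$, the tower property gives
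$$\mathbb E\Big(\sum_t\bar q_t\Big)^2\le2\,\mathbb E\sum_t\bar q_t\sum_{s\ge t}\bar q_s=2\,\mathbb E\sum_t\bar q_t\sum_{s\ge t}q_s\le2n\,\mathbb E\sum_t\bar q_t\le2n^2 .$$
The second expectation in (9) is thus at most $2\delta^4n^2$. Altogether, $\mathbb E\,\mathcal E(\psi)\le4\rho a+4a^2$. ∎

Every term of this bound is needed.

**Theorem 7 (Lower bound for a principal axis).** *Let $\gamma\ge2/3$, $g\ge3$ and $0<\lambda\le1/8$. There are a centered data set with $\rho=1/g$ and a principal axis of eigenvalue $\lambda$ such that*
$$\mathbb E\,\mathcal E(\psi)\ge\frac1{617}\,a\big(\rho+\min(a,b)\big).$$
*There is also such a data set on which $\mathcal E(\psi)\ge a/64$ in some order.*

*Proof.* We construct two paired data sets. To center them, take $w$ even and negate half of the copies of each vector. This changes neither the coherent pairs, nor the spans, nor $C$.

Let $u_1,\dots,u_g$ be unit vectors with mutual inner products $-1/(g-1)$, so that $\sum_iu_i=0$. Let $\psi,z,z_1,\dots,z_g$ be orthonormal and orthogonal to all the $u_i$.

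*First data set.* Set
$$\phi_{i,\pm}=\sqrt\lambda\,\psi+\sqrt{1-\lambda-\delta^2/4}\;u_i\pm\frac\delta2\,z_i .$$
The two vectors of a group are at distance $\delta$, and inner products between groups lie in $[-1/2,1/8]$. The data set is therefore paired, and $C\psi=\lambda\psi$. Applying (2) with $\omega=\psi-(2\sqrt\lambda/\delta)\sum_i\sigma_iz_i$ gives
$$\mathcal E(\psi)\ge\frac{\delta^2}{\delta^2+4g\lambda}\ge\frac a{a+4g}\ge\frac{a\rho}5. \tag{10}$$

*Second data set.* Let $\epsilon=\frac12\sqrt{a\lambda}=\frac12\min(\delta,\sqrt\lambda)$. Choose $\theta\in[0,\pi/4]$ such that
$$y_+=\sqrt{2\lambda}\cos\theta\quad\text{and}\quad y_-=\sqrt{2\lambda}\sin\theta$$
satisfy $y_+-y_-=\epsilon$. Define
$$\xi_+=y_+\psi+\epsilon\sin\theta\,z,\qquad \xi_-=y_-\psi-\epsilon\cos\theta\,z,$$
$$c_\pm=\sqrt{1-\|\xi_\pm\|^2},\qquad \phi_{i,\pm}=c_\pm u_i+\xi_\pm .$$
Then
$$\xi_+\otimes\xi_++\xi_-\otimes\xi_-=2\lambda\,\psi\otimes\psi+\epsilon^2z\otimes z. \tag{11}$$
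Since $\sum_iu_i=0$, it follows that
$$C\psi=\tfrac12(y_+\xi_++y_-\xi_-)=\lambda\psi. \tag{12}$$

We have $\|\xi_\pm\|^2\le2\lambda\le1/4$, so $c_\pm\ge\sqrt3/2$. Moreover, $c_-^2-c_+^2=(2\lambda-\epsilon^2)\cos2\theta$ lies between $0$ and $y_+^2-y_-^2\le2\epsilon\sqrt\lambda$. Hence
$$0\le c_--c_+\le2\epsilon\sqrt{\lambda/3}. \tag{13}$$
This gives $\|\phi_{i,+}-\phi_{i,-}\|^2\le(\frac16+1+2)\epsilon^2\le\delta^2$. All inner products among $\xi_+$ and $\xi_-$ lie in $[0,1/4]$, so those between groups lie in $[-1/2,1/4]$. The data set is paired.

Let $r$ be the fraction of groups with $\sigma_i=+$. Put $\tau_i=1-r$ for these groups and $\tau_i=-r$ for the others, so that $\sum_i\tau_i=0$ and $\sum_i\tau_i^2\le g/4$. By (11), there is a unique $\nu$ in the plane of $\psi$ and $z$ with
$$\langle\nu,\xi_+\rangle=c_+(1-r),\qquad\langle\nu,\xi_-\rangle=-c_-r,$$
and it satisfies $\epsilon^2\|\nu\|^2\le(1-r)^2+r^2\le1$. Set
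$$\omega=\nu-\frac{g-1}g\sum_j\tau_ju_j .$$
Then $\langle\omega,u_i\rangle=-\tau_i$, so $\omega$ is orthogonal to every atom. Also, $\|\omega\|^2\le\epsilon^{-2}+g/4$.

We have $\mathbb Er=1/2$ and $y_-\le\sqrt\lambda$. From (12) and (13),
$$\mathbb E\langle\omega,\psi\rangle=\frac{c_+y_+-c_-y_-}{4\lambda}=\frac{c_+\epsilon-(c_--c_+)y_-}{4\lambda}\ge\frac\epsilon{4\lambda}\Big(\frac{\sqrt3}2-\frac{2\lambda}{\sqrt3}\Big)\ge\frac\epsilon{6\lambda}.$$
By (2) and Jensen's inequality,
$$\mathbb E\,\mathcal E(\psi)\ge\frac{\epsilon^4}{36\lambda^2(1+g\epsilon^2/4)}=\frac{a^2}{576+36\,ga\lambda}\ge\frac{a\min(a,b)}{612}. \tag{14}$$
The larger of (10) and (14) is at least the claimed bound, because $\max(X/5,Y/612)\ge(X+Y)/617$.

Finally, present the second data set with all the $\phi_{i,+}$ first. Take for $\omega$ a vector of the plane of $\psi$ and $z$ that is orthogonal to $\xi_+$. Since $\sin\theta=\cos\theta-\epsilon/\sqrt{2\lambda}\ge1/\sqrt8$, we get
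$$\mathcal E(\psi)\ge\frac{\epsilon^2\sin^2\theta}{\|\xi_+\|^2}\ge\frac{\epsilon^2}{16\lambda}=\frac a{64}.\qquad∎$$

## VI. The approximation and Babel criteria

The cancellation (5) occurs because two coherent samples are equally likely to discard each other, and the two errors are opposite. When several atoms jointly discard a sample, the errors need not balance. The next example shows that the gain can then be lost, even though each decision involves only a fraction $1/g$ of the data.

**Theorem 8 (No gain for the approximation and Babel criteria).** *Let $0<\delta\le1/3$ and $g,w\ge1$. There is a data set of $g$ groups of $3w$ samples, with all $\kappa_{ij}\ge0$, such that the following holds. The approximation criterion keeps two atoms per group, determined by the order within that group, and in a random order*
$$\mathbb E\,\mathcal E(\mu)\ge\frac{\delta^2}{64(1+g\delta^2)} .$$
*If $g\delta^2\le1/4$, the Babel criterion with threshold $0.95$ builds the same dictionary.*

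*Proof.* Take $g$ mutually orthogonal planes and a unit vector $z$ orthogonal to all of them. In the $i$-th plane, take unit vectors $u_i,v_i$ with $\langle u_i,v_i\rangle=1/2$. With $\tan\theta=\epsilon=\delta/2$, set
$$\chi_i=\cos\theta\,\frac{u_i+v_i}{\sqrt3}+\sin\theta\,z .$$
The $i$-th group contains $w$ copies of each of $u_i$, $v_i$ and $\chi_i$.

Project onto the $i$-th plane. The other groups vanish, and the three vectors have lengths at least $\cos\theta$ and mutual angles of $30^\circ$ or $60^\circ$. The first two distinct vectors of the group are therefore at distance at least $\frac12\cos\theta>\delta$ from the current span, and they are accepted. The third is discarded, because the relation
$$\sqrt3\,\chi_i/\cos\theta-u_i-v_i=\sqrt3\,\epsilon\,z$$
puts each vector within $\sqrt3\,\epsilon<\delta$ of the span of the other two. All repeated vectors are discarded as well.

If $g\delta^2\le1/4$, the Babel sums of the first two distinct vectors are at most $\sqrt3/2+g\epsilon^2<0.95$. Those of the third vector and of all repeated vectors are at least $1$. The two criteria thus agree.

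Let $\omega=z-\sum_i\omega_i$, where $\omega_i$ lies in the $i$-th plane and makes $\omega$ orthogonal to the two atoms of that group.

- If $\chi_i$ is the missing vector, then $\omega_i=0$ and $\langle\omega,\chi_i\rangle=\sin\theta\le\epsilon$.
- If $u_i$ or $v_i$ is missing, then $\|\omega_i\|=2\epsilon$, and the missing vector has inner product $-\sqrt3\,\epsilon$ with $\omega$.

Each vector is missing with probability $1/3$. Hence $\|\omega\|^2\le1+g\delta^2$ and
$$|\mathbb E\langle\omega,\mu\rangle|\ge\frac{2\sqrt3-1}9\,\epsilon\ge\frac\delta8 .$$
Inequality (2) and Jensen's inequality conclude the proof. ∎

For $g\le1/(4\delta^2)$, the expected error is at least $\delta^2/80$, while every discarded sample has error less than $\delta^2$. For these two criteria, the passage from samples to the mean in [1] is thus tight up to a constant, even in a random order. In contrast, Theorem 5 gives at most $\delta^2/g$ when the coherent pairs are confined to $g$ equal groups.

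## VII. Final remarks

We determined how well coherence and distance dictionaries approximate features, in an arbitrary order and in a random order. In the first case, the residuals can align, and the error on a sample is passed on to the feature. In the second, they cancel, and only the coherent pairs contribute. This property separates the two pairwise criteria from the approximation and Babel criteria, although their worst-case analyses look alike.

Some questions remain. Theorem 4 is sharp for a fixed threshold, but does not determine the joint dependence on $\delta$ and $\rho$. Most of our lower bounds assume $\gamma\ge2/3$. They are also worst cases over data and kernels, so a particular smooth kernel may allow smaller errors.

## Appendix

This appendix proves the eigenvalue bound used in Theorem 4, by the trace exponential method of Tropp [17]. We use the following consequence of Lieb's concavity theorem [17, Corollary 3.3]. For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$,
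$$\mathbb E\operatorname{tr}\exp(H+Z)\le\operatorname{tr}\exp(H+\log\mathbb E\,e^Z).$$
In particular, if $\mathbb E\,e^Z\preceq I$, the left-hand side is at most $\operatorname{tr}e^H$.

**Lemma A.1.** *In a random order, $\mathbb E\Lambda\le9\,n\rho\ln(2+1/\rho)$.*

*Proof.* We work in the span of the samples. Let $A_i=\phi_i\otimes\phi_i$ and $\eta=1/(9n\rho)$, and set
$$X_t=|Q_t|A_{p_t},\qquad Y_t=\sum_{i\in Q_t}A_i,\qquad Z_t=\eta(Y_t-2X_t).$$
Both $X_t$ and $Y_t$ lie between $0$ and $n\rho I$. By (5) with $f_i=A_i$, they have the same conditional expectation $B_t$. Moreover,
$$(Y_t-2X_t)^2=3Y_t^2+6X_t^2-2(X_t+Y_t)^2\preceq n\rho\,(3Y_t+6X_t).$$
Since $Z_t\preceq I$ and $e^x\le1+x+x^2$ for $x\le1$, we get
$$\mathbb E_te^{Z_t}\preceq I-\eta B_t+9\eta^2n\rho\,B_t=I .$$

Let $Z=\sum_tZ_t=\eta\sum_i(1-2W_i)A_i$. Applying the quoted inequality in each round gives $\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}I$. Also, $\operatorname{tr}Z=-\eta n$. With $F(x)=e^x-1-x$, it follows that
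$$\mathbb E\operatorname{tr}F(Z)\le\eta n=\frac1{9\rho}.$$

If $\Lambda>0$, there is a unit vector $\omega$ orthogonal to the atoms with $\sum_i\langle\omega,\phi_i\rangle^2=\Lambda$. Then $\langle\omega,Z\omega\rangle=\eta\Lambda$, so $Z$ has an eigenvalue at least $\eta\Lambda$. As $F$ is nonnegative, and increasing on $[0,\infty)$, we have $F(\eta\Lambda)\le\operatorname{tr}F(Z)$. This also holds when $\Lambda=0$.

Jensen's inequality now gives $F(\eta\,\mathbb E\Lambda)\le1/(9\rho)$. Since $F(x)\ge e^x/2-1$, we conclude that $\eta\,\mathbb E\Lambda\le\ln(2+1/\rho)$. ∎
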